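\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{step}{Step}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Interactive Effects Panel Data Models with General Dynamic Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a panel regression in which each unit responds to a few unobserved common shocks through its own lag filter. The filters may be infinitely long and may give each unit its own fractional order of integration, so no fixed number of static factors need represent the common component. We assume that the regressors have a common component of the same kind, that the orders of integration have a known upper bound, and that the idiosyncratic terms are stationary, exogenous and independent across three groups of units. If the shocks are pervasive, an estimator based on principal components in narrow frequency bands is asymptotically equivalent to least squares with the common components observed. It has no incidental parameter bias and does not require the number of shocks. When the filters and the idiosyncratic autocovariances have Sobolev smoothness $s$, this holds for $T^{1/3+\delta}\le N\le T^{4s-1-\delta}$. We prove that no estimator can improve the exponent $4s-1$. Nor can pervasiveness be dropped. With two or more shocks of unrestricted strength and $T=O(N)$, the minimax rate is polynomially slower than $\sqrt{NT}$ for every $s$, in contrast to the static model.
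\end{abstract}

\section{Introduction}

Interactive effects are the standard way to control for common shocks in large panel regressions. In the models of \citet{Pesaran} and \citet{Bai}, the shocks enter through a term $\gamma_i'f_t$ with a fixed number of factors. \citet{PSWY} relax the stationarity of the factors. They let each factor have its own unknown order of magnitude, and they show that sufficiently strong trends remove the incidental parameter bias of principal components (PC) estimation. In their model, however, persistence is a property of the factor. Two units that load on a shock may differ in the size of their response, but its time profile is the same.

That restriction is hard to defend. House prices in different regions adjust to an interest rate shock at different speeds, and a shock that is transitory in one country may be permanent in another. If unit $i$ responds to $f_t$ by $\sum_{k\ge0}a_i^kf_{t-k}$, or by $\Delta^{-d_i}f_t$, then a single shock generates as many static factors as there are distinct values of $a_i$ or $d_i$. The generalized dynamic factor model of \citet{FHLR} and \citet{FHLZ} allows for such responses. We ask whether a regression slope can be estimated as accurately in that model as in the static one.

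The first contribution is a positive answer. We let the dependent variable and the regressors respond to $q$ common shocks through unknown, unit-specific filters, and we propose a ``band PC'' (BPC) estimator. The shocks must be pervasive. The idiosyncratic terms must be stationary, exogenous and independent across three groups of units, and all innovations must have moments of every order. If the filters and the idiosyncratic autocovariances decay fast enough and $N\ge T^{1/3+\delta}$, then BPC differs by $o_P((NT)^{-1/2})$ from the infeasible least squares estimator that observes all common components. Serial correlation and cross-sectional heteroskedasticity cause no bias. The result covers unit-specific orders of integration below a known bound. It also covers unit-specific delays as long as $T^{1-\delta}$, for which the common component can have rank $N$.

The second contribution is to find how much decay is needed. Suppose that the squared filter coefficients are summable with weight $|k|^{2s}$ at lag $k$. The condition on the filters is then met when $N\le T^{4s-1-\delta}$. We prove that no estimator is uniformly $\sqrt{NT}$-consistent when $N/T^{4s-1}\to\infty$, even if the shocks are observed. For $N\asymp T$, the dividing line is $s=1/2$.

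The third contribution concerns the ``blessing'' of strong factors noted by \citet{PSWY}. In the static Gaussian model the minimax rate is $(NT)^{-1/2}$ whatever the strength of the factors (\citealp{Zhu}; see also \citealp{AWZ}). With dynamic loadings, strength determines the rate itself. If $T=O(N)$ and there are at least two shocks of unrestricted strength, then $\sqrt{NT}$-consistency is impossible for every $s$. In the Gaussian model, the best rate available for every number of shocks is $(NT)^{-2s/(4s+1)}+T^{-2s}$, up to arbitrarily small powers of $T$.

The closest earlier work is of two kinds. \citet{ChudikPesaran} use a growing number of lagged cross-section averages to absorb geometrically decaying filters, and obtain a $\sqrt N$-consistent mean group estimator. \citet{FreemanWeidner} allow infinitely many static factors and approximate them by a growing number; see also \citet{FreemanKristensen} and \citet{JuodisWeidner}. Our conditions do not require a good static approximation of low rank. For static factors, \citet{Cui} obtain a bias-free estimator from a factor structure in the regressors, which we also use. We know of no earlier $\sqrt{NT}$ theory or lower bound for the slope under general dynamic loadings.

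Section \ref{sec:model} presents the model and the estimator. Section \ref{sec:asy} gives the assumptions and results, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Model and estimation procedure}\label{sec:model}

For $i=1,\ldots,N$ and $t=1-D,\ldots,T$, we observe a scalar $y_{it}$ and a $d_x$-vector $x_{it}$ with
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta^0+c^y_{it}+\varepsilon_{it},\qquad x_{it}=c^x_{it}+v_{it}.
\end{equation}
Here $c^y_{it}$ and $c^x_{it}$ are common components, while $\varepsilon_{it}$ and $v_{it}$ are idiosyncratic. The reduced form is $w_{it}=(y_{it},x_{it}')'=\chi_{it}+\xi_{it}$, where
\[
\chi_{it}=(c_{it}^{x\prime}\beta^0+c^y_{it},\,c_{it}^{x\prime})',\qquad \xi_{it}=(v_{it}'\beta^0+\varepsilon_{it},\,v_{it}')'.
\]
Let $\Delta$ be the difference operator and $D\ge0$ a known integer. We assume that
\begin{equation}\label{eq:filter}
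\Delta^D\chi_{it}=\sum_{k\in\mathbb Z}G_{ik}f_{t-k},
\end{equation}
where $f_t$ is a $q$-vector of shocks. The shocks, their number and the matrices $G_{ik}$ are unknown. The transfer function of unit $i$ is $G_i(\omega)=\sum_kG_{ik}e^{-\ii k\omega}$.

\begin{remark}
The integer $D$ is only an upper bound on the orders of integration. A response of order $d_i\le D$ corresponds to the filter $\Delta^{D-d_i}$. Unit-specific polynomial trends of degree less than $D$ are unrestricted. Overstating $D$ has no asymptotic cost, because Step \ref{step3} undoes the differencing.
\end{remark}

At frequency $\omega$, the Fourier transform of \eqref{eq:filter} is $G_i(\omega)$ times the transform of the shocks, plus an end effect. Both $G_i(\omega)$ and the end effect change slowly with $\omega$. Within a narrow band, the leading $q$ principal components therefore estimate the shocks up to a slowly changing rotation. We absorb this rotation, the filters and the end effects by polynomials in frequency.

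The procedure uses a band size $m$, a fixed integer $p\ge1$, and a partition of the units into groups $I_1,I_2,I_3$ of sizes $n_1,n_2,n_3$. Group indices are taken modulo 3, and $A^*$ denotes the conjugate transpose.

\begin{step}[Transformation]\label{step1}
Let $\omega_j=2\pi j/T$ and $B=\lfloor T/m\rfloor$. Band $b\le B$ is the interval from $\theta_b=\omega_{(b-1)m}$ to $\omega_{bm}$. Let $W_{ib}$ be the $m\times(d_x+1)$ matrix with rows
\[
T^{-1/2}\sum_{t=1}^Te^{-\ii\omega_jt}\Delta^Dw_{it}',\qquad (b-1)m<j\le bm,
\]
and let $S_{gb}=n_g^{-1}\sum_{i\in I_g}W_{ib}W_{ib}^*$.
\end{step}

\begin{step}[Estimation of the shocks]\label{step2}
For each $b$, count the eigenvalues of $S_{1b}$ above $\sqrt m$. Let $\widehat q$ be the most frequent count. For a Hermitian $m\times m$ matrix $S$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$, let $V(S)$ consist of its $\widehat q$ leading orthonormal eigenvectors and the vector $m^{-1/2}(1,\ldots,1)'$. With $J=\diag(1/m,2/m,\ldots,1)$, put
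\[
Z(S)=\big(V(S),\,JV(S),\ldots,J^{p-1}V(S)\big).
\]
Let $M(S)$ be the orthogonal projection off the columns of $Z(S)$. Define
\[
\gamma(S)=\lambda_{\widehat q}-\lambda_{\widehat q+1},\qquad \mu(S)=\lambda_{\min}\big(Z(S)^*Z(S)\big),\qquad \pi(S)=\psi\Big(\frac{\gamma(S)}{\sqrt m}\Big)\psi\big(m\mu(S)\big),
\]
where $\lambda_0=\infty$ and $\psi(x)=\min\{1,(x-1)_+\}$. The weight $\pi$ discards poorly conditioned bands. Set $\Psi_{gb}=\pi(S_{gb})M(S_{gb})$.
\end{step}

\begin{step}[Estimation of $\beta^0$]\label{step3}
Let $\kappa_b=|1-e^{\ii\theta_b}|^{-2D}$ if $|1-e^{\ii\theta_b}|\ge1/m$, and $\kappa_b=0$ otherwise. For $i\in I_g$, put
\begin{equation}\label{eq:omega}
\widehat\Omega_i=\re\sum_{b=1}^B\kappa_bW_{ib}^*\Psi_{g+1,b}\Psi_{g+2,b}W_{ib}.
\end{equation}
In terms of the blocks of this matrix, the BPC estimator is
\[
\widehat\beta=\Big(\sum_{i=1}^N\widehat\Omega_i^{xx}\Big)^{-1}\sum_{i=1}^N\widehat\Omega_i^{xy}.
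\]
\end{step}

\begin{remark}
The ingredients have separate histories. Frequency domain principal components go back to \citet{Brillinger}. \citet{COP} study end effects in band regression with trending data. The local polynomial treatment of a transfer function and its end effect is used for observed inputs by \citet{Pintelon}. The use of two independent projections in \eqref{eq:omega} is the double cross-fitting of \citet{NeweyRobins}. The main new step is Lemma \ref{lem:annih}. It shows that $q$ principal components can replace the unobserved shocks to any polynomial order, although serial correlation and the variation of the filters distort these components at first order.
\end{remark}

\section{Assumptions and asymptotic results}\label{sec:asy}

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Positive constants $c$ and $C$ do not depend on $N$ or $T$. Limits are taken as $N,T\to\infty$ with $d_x$, $q$, $D$ and $p$ fixed. All other parameters may change with $N$ and $T$.

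Call a random array \emph{regular} if it equals $A\zeta$, where $A$ is a nonrandom operator on $\ell^2$ of norm at most $C$, and $\zeta$ has independent entries with mean zero, variance one and $n$-th absolute moments at most $C_n$ for every $n$. A vector linear process with such innovations is regular if its spectral density matrix has bounded eigenvalues.

\begin{assumption}[Shocks and filters]\label{ass:f}\
\begin{itemize}
\item[(a)] The array $(f_t)_{t\in\mathbb Z}$ is regular, and the covariance matrix of $(f_1',\ldots,f_T')'$ has eigenvalues at least $c$.
\item[(b)] The filters are nonrandom, and $N^{-1}\sum_i\|G_i(\omega)\|^2\le C$ for almost every $\omega$.
\end{itemize}
\end{assumption}

The shocks need not be stationary. The filters in the two equations of \eqref{eq:model} may be related in any way.

\begin{assumption}[Pervasiveness]\label{ass:perv}
For each $g$, the Lebesgue measure of
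\[
\Big\{\omega\in[0,2\pi]:\ \lambda_{\min}\Big(n_g^{-1}\sum_{i\in I_g}G_i(\omega)^*G_i(\omega)\Big)<a\Big\}
\]
has an upper limit that tends to zero as $a\downarrow0$.
\end{assumption}

Assumption \ref{ass:perv} lets the shocks be weak near isolated frequencies, as they are after overdifferencing. It places no rank condition on cross-section averages.

\begin{assumption}[Idiosyncratic terms]\label{ass:e}\
\begin{itemize}
\item[(a)] For each $g$, $n_g\ge N/4$, and the arrays $(v_{it})$ and $(\varepsilon_{it})$ indexed by $i\in I_g$ and $t\in\mathbb Z$ are regular. These six arrays and $(f_t)$ are mutually independent.
\item[(b)] For each $i$, $v_{it}$ and $\varepsilon_{it}$ are covariance stationary. Also, $\lambda_{\min}(N^{-1}\sum_iEv_{it}v_{it}')\ge c$ and $\|\beta^0\|\le C$.
\end{itemize}
\end{assumption}

Each unit may have its own variances and dynamics, and weak cross-sectional dependence is allowed within groups. Lagged dependent variables are excluded.

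Let $R_{ik}=\Cov(\Delta^D\xi_{it},\Delta^D\xi_{i,t-k})$. We measure the weight of long lags by
\[
\tau(L)=\frac1N\sum_{i=1}^N\sum_{|k|>L}\big(\|G_{ik}\|^2+\|R_{ik}\|^2\big).
\]

\begin{assumption}[Rates]\label{ass:rate}
The band size satisfies $m\to\infty$ and $\log m/\log T\to0$. For some integers $L=L_{NT}\ge1$ and some $\delta>0$,
\[
\varrho:=\tau(L)+(L/T)^{2p}+N^{-2}=O(T^{-\delta}).
\]
\end{assumption}

The estimator does not use $L$. Our first result says that Step \ref{step2} finds the number of shocks and discards few bands.

\begin{lemma}[Consistency of $\widehat q$]\label{lem:q}
Under Assumptions \ref{ass:f}--\ref{ass:rate}, $P(\widehat q=q)\to1$. For each $g$, the fraction of bands with $\pi(S_{gb})=1$ tends to one in probability.
\end{lemma}

We compare BPC with the oracle that observes the common components and regresses the idiosyncratic part of $y_{it}$ on that of $x_{it}$, in levels:
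\[
\widetilde\beta=\beta^0+\Big(\sum_{i=1}^N\sum_{t=1}^Tv_{it}v_{it}'\Big)^{-1}\sum_{i=1}^N\sum_{t=1}^Tv_{it}\varepsilon_{it}.
\]
With independent and identically distributed Gaussian errors, this is the oracle's maximum likelihood estimator.

\begin{theorem}[Oracle equivalence]\label{thm:main}
Under Assumptions \ref{ass:f}--\ref{ass:rate}, for every $\eta>0$,
\[
\widehat\beta-\widetilde\beta=o_P\big((NT)^{-1/2}\big)+O_P(T^\eta\varrho).
\]
In particular, $\sqrt{NT}(\widehat\beta-\widetilde\beta)\to_P0$ if
\begin{equation}\label{eq:cond}
\sqrt{NT}\,\varrho=O(T^{-\delta})\quad\text{for some }\delta>0.
\end{equation}
\end{theorem}

For inference, put $\widehat s_i=\widehat\Omega_i^{xy}-\widehat\Omega_i^{xx}\widehat\beta$, $\widehat H=\sum_i\widehat\Omega_i^{xx}$ and $\widehat\Sigma_\beta=\widehat H^{-1}(\sum_i\widehat s_i\widehat s_i')\widehat H'^{-1}$.

\begin{corollary}[Unbiased asymptotic distribution]\label{cor:clt}
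Suppose that Assumptions \ref{ass:f}--\ref{ass:rate} and \eqref{eq:cond} hold. Suppose also that the idiosyncratic terms are independent across units, and that the covariance matrix of $(NT)^{-1/2}\sum_{i,t}v_{it}\varepsilon_{it}$ has eigenvalues at least $c$. Then
\[
\widehat\Sigma_\beta^{-1/2}(\widehat\beta-\beta^0)\to_DN(0,I_{d_x}).
\]
\end{corollary}

\begin{corollary}[Polynomial decay]\label{cor:sob}
Suppose that, for some $s,\delta>0$,
\[
\frac1N\sum_{i=1}^N\sum_k(1+|k|)^{2s}\big(\|G_{ik}\|^2+\|R_{ik}\|^2\big)\le C,\qquad T^{1/3+\delta}\le N\le T^{4s-1-\delta}.
\]
Then \eqref{eq:cond} holds for every $p\ge p_0(s,\delta)$.
\end{corollary}

\begin{remark}
Condition \eqref{eq:cond} covers the examples of the introduction. Let the idiosyncratic autocovariances decay geometrically, uniformly in $i$, and let $N\ge T^{1/3+\delta}$.
\begin{itemize}
\item[(i)] If the filters also decay geometrically and $N\le T^{3-\delta}$, then $p=1$ suffices. Take $L$ to be a large multiple of $\log T$.
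\item[(ii)] If the filters have length at most $T^{1-\delta}$ and $N\le T^C$, then a large $p$ suffices, with no decay before that lag.
\item[(iii)] If the responses are bounded multiples of $\Delta^{-d_i}f_t$ with $0\le d_i\le D-\delta$, then $G_{ik}=O(|k|^{-1-\delta})$. Corollary \ref{cor:sob} applies with some $s>1/2$, which is enough for $N=O(T)$.
\end{itemize}
If the idiosyncratic terms are themselves integrated, the results can be applied to the differenced model, and the oracle is then least squares in differences.
\end{remark}

We now ask whether the conditions on decay and pervasiveness are needed. Let $\mathcal P(s,q)$ be the following class of models. We have $d_x=1$, $D=0$ and $|\beta^0|\le1$. The variables $v_{it}$ and $\varepsilon_{it}$ are centered normal, independent of each other, across $(i,t)$ and of the shocks, with unknown variances $\sigma_v^2,\sigma_\varepsilon^2\in[1,3]$. There are $q$ shocks, which satisfy Assumption \ref{ass:f} (a), and
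\begin{equation}\label{eq:sob}
\frac1N\sum_{i=1}^N\sum_k(1+|k|)^{2s}\|G_{ik}\|^2\le C.
\end{equation}
Let $\mathcal P^+(s,q)$ be the subclass in which Assumption \ref{ass:f} (b) holds and the eigenvalue in Assumption \ref{ass:perv} is at least $c$ at every frequency. The constants defining the classes are fixed, with $C$ large and $c$ small. We call $r_{NT}$ a \emph{lower bound} over a class $\mathcal P$ if, for some $c_0>0$,
\[
\liminf_{N,T\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P}P\big(|\check\beta-\beta^0|\ge c_0r_{NT}\big)\ge\tfrac14,
\]
where the infimum is over all estimators.

\begin{theorem}[The decay threshold]\label{thm:thr}
Let $s>0$ and $q\ge1$. The following hold even if the shocks are observed.
\begin{itemize}
\item[(a)] The rate $(NT)^{-1/2}+T^{-2s}$ is a lower bound over $\mathcal P^+(s,q)$.
\item[(b)] If $N/T^{4s-1}\to\infty$, no estimator is uniformly $\sqrt{NT}$-consistent over the members of $\mathcal P^+(s,q)$ whose shocks are Gaussian white noise.
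\end{itemize}
\end{theorem}

Theorem \ref{thm:main} holds along arbitrary sequences of models, and hence uniformly. Take $L$ to be a power of $T$ close to one and $p$ large. For $N\ge T^{1/3+\delta}$, BPC then has error $O_P((NT)^{-1/2}+T^{-2s+\eta})$ over $\mathcal P^+(s,q)$. It therefore attains the minimax exponent, up to $\eta$, on both sides of the threshold.

\begin{theorem}[Shocks of unrestricted strength]\label{thm:weak}
Let $s>0$ and $T=O(N)$.
\begin{itemize}
\item[(a)] If $q\ge2$ and $\nu=\lfloor q/2\rfloor$, a lower bound over $\mathcal P(s,q)$ is
\[
(NT)^{-2s/(4s+\nu/(\nu+1))}+T^{-2s}.
\]
\item[(b)] For every $q$ and $\eta>0$, there is an estimator, depending on $(s,q,\eta)$, whose error is
\[
O_P\Big(T^\eta\big[(NT)^{-2s/(4s+1)}+T^{-2s}\big]\Big)
\]
uniformly over $\mathcal P(s,q)$.
\end{itemize}
\end{theorem}

The exponent of $NT$ in (a) is smaller than $1/2$ in absolute value, and it converges to the one in (b) as $q$ increases. Hence (b) gives the best exponent that holds for every number of shocks. For example, let $N\asymp T$ and $s=1$. The error is of order $T^{-1}$ with pervasive shocks. Without pervasiveness it is at least $T^{-8/9}$ for two shocks, and the exponent approaches $4/5$ for many shocks. The reason is that the weak loadings can differ from band to band. They are hard to detect in any one band, while the biases that they cause all have the same sign.

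\section{Conclusion}\label{sec:concl}

Under our assumptions, letting every unit have its own dynamic response to pervasive common shocks costs nothing asymptotically, provided that the responses decay fast enough. The required decay exponent is sharp. The strength of the shocks matters more than in the static model, since it changes the attainable rate.

The results have limits. Unlike \citet{PSWY}, we require a factor structure in the regressors, so neither model contains the other. We do not show that $N\ge T^{1/3+\delta}$ is necessary, and we do not settle the boundary $N=T^{4s-1+o(1)}$. For a fixed number of weak shocks, the bounds in Theorem \ref{thm:weak} need not coincide. The choice of $m$ and $p$ in finite samples remains to be studied.

\appendix
\section{Appendix}

\subsection{Notation}

For nonnegative quantities, $a\prec a'$ means the following: for every $\eta>0$, with probability tending to one, $a\le T^\eta a'$ holds simultaneously for all bands, frequencies and groups involved. Under Assumption \ref{ass:rate}, every power of $m$ is $\prec1$. Put $\vartheta=mL/T$. Then $\vartheta$ and $1/N$ are bounded by negative powers of $T$.

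We use three standard facts.
\begin{itemize}
\item[(F1)] If $z$ is regular, then for every $n$ and all nonrandom matrices $K$, the $L^n$ norms of $\|Kz\|$ and $z'Kz-Ez'Kz$ are at most $C_n\|K\|$ \citep{Whittle}.
\item[(F2)] A matrix trigonometric polynomial $a$ of degree $n$ satisfies Bernstein's inequality, $\sup\|a^{(l)}\|\le n^l\sup\|a\|$. If $n\le T/(2\pi)$, it follows that $\sup\|a\|\le2\max_j\|a(\omega_j)\|$.
\item[(F3)] Let $a^L$ be obtained by multiplying the $k$-th Fourier coefficient of $a$ by $\min\{1,(2-|k|/L)_+\}$. This de la Vall\'ee Poussin mean has degree at most $2L$, and $\sup\|a^L\|\le3\sup\|a\|$.
\end{itemize}

For a given group, let $G_k$ and $X_t$ stack $n_g^{-1/2}G_{ik}$ and $n_g^{-1/2}\Delta^D\chi_{it}$ over $i\in I_g$, so that $X_t=\sum_kG_kf_{t-k}$. We write $\widehat f_j=T^{-1/2}\sum_{t=1}^Te^{-\ii\omega_jt}f_t$, and likewise $\widehat X_j$. The matrix $\Phi_b$ has columns $T^{-1/2}(e^{\ii\omega_jt})_{t\le T}$ for $j$ in band $b$.

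Split $W_{ib}=\Theta_{ib}+\Xi_{ib}$ into its common and idiosyncratic parts. Let $\Theta^g_b$ and $\Xi^g_b$ be $n_g^{-1/2}$ times these matrices placed side by side over $i\in I_g$. The rows of $\Theta^g_b$ are the $\widehat X_j'$, and
\[
\bar S_{gb}:=E(S_{gb}\mid f)=\Theta_b^g\Theta_b^{g*}+E\,\Xi_b^g\Xi_b^{g*}.
\]
In Lemmas \ref{lem:annih}--\ref{lem:A}, Step \ref{step2} is run with $q$ in place of $\widehat q$. Lemma \ref{lem:q} justifies this. Let $\mathcal O=\{S:\gamma(S)>\sqrt m/2,\ \mu(S)>1/(2m)\}$.

\subsection{Outline of the proofs}

Lemmas \ref{lem:rows} and \ref{lem:fluct} describe the transformed data and are enough for Lemma \ref{lem:q}. Lemma \ref{lem:annih} shows that the projection computed from $\bar S_{gb}$ removes the common component of every group. Lemma \ref{lem:lin} isolates the linear effect of sampling error. This effect averages out over bands because the groups are independent, which gives Lemma \ref{lem:common}. Lemma \ref{lem:A} shows that a negligible share of the idiosyncratic variation is lost. The lower bounds use priors on the filters under which the common component imitates correlation between the regressor and the error.

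\subsection{Auxiliary lemmas}

Assumptions \ref{ass:f}--\ref{ass:rate} are in force unless otherwise stated.

\begin{lemma}\label{lem:rows}\
\begin{itemize}
\item[(a)] There is a random trigonometric polynomial $e$ of degree at most $2L$ such that
\[
\widehat X_j=G^L(\omega_j)\widehat f_j+e(\omega_j)+r_j,\qquad E\sum_{j=1}^T\|e(\omega_j)\|^2\le CL,\qquad E\sum_{j=1}^T\|r_j\|^2\le CT\tau(L).
\]
This needs only Assumption \ref{ass:f} (a), $\sum_k\|G_k\|^2\le C$ and $L\le T/20$.
\item[(b)] $\|\widehat f_j\|+\|\widehat X_j\|+\sup\|e\|\prec1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:fluct}
For nonrandom matrices $K_b$, the conditional $L^n$ norm given $f$ of $\sum_b\tr[K_b(S_{gb}-\bar S_{gb})]$ is at most
\[
C_nN^{-1/2}\Big(1+\max_b\|\Theta_b^g\|\Big)\Big(\sum_b\|K_b\|^2\Big)^{1/2}.
\]
Moreover, $\|S_{gb}-\bar S_{gb}\|+\|\Xi_b^g\Xi_b^{g*}-E\Xi_b^g\Xi_b^{g*}\|\prec N^{-1/2}$.
\end{lemma}

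\begin{lemma}\label{lem:annih}
There are $\rho_b\ge0$, functions of $f$, with $\sum_b\rho_b^2\prec T\varrho$, such that for all groups $g$ and $h$,
\[
\|M(\bar S_{hb})\Theta_b^g\|\prec\rho_b\quad\text{whenever }\bar S_{hb}\in\mathcal O.
\]
\end{lemma}

\begin{lemma}\label{lem:lin}
There are linear maps $\mathcal L_{hb}$, functions of $f$, with norms $\prec1$, such that $\Lambda_{hb}=\mathcal L_{hb}(S_{hb}-\bar S_{hb})$ satisfies
\[
\|(\Psi_{hb}-\Lambda_{hb})\Theta_b^g\|\prec\rho_b+N^{-1},\qquad\|\Psi_{hb}\Theta_b^g\|\prec\rho_b+N^{-1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:common}
Let $\widetilde\Omega_i$ be \eqref{eq:omega} with the two factors $W_{ib}$ replaced by $\Xi_{ib}$. Then
\[
\Big\|\sum_i(\widehat\Omega_i-\widetilde\Omega_i)\Big\|+\Big(\sum_i\|\widehat\Omega_i-\widetilde\Omega_i\|^2\Big)^{1/2}\prec NT\varrho+\sqrt{NT(\varrho+N^{-1})}.
\]
\end{lemma}

\begin{lemma}\label{lem:A}
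Let $\mathbf D$ be the $T\times(T+D)$ matrix of $\Delta^D$, let $A_0=\diag(0_{D\times D},I_T)$, and put
\[
A_g=\re\sum_b\kappa_b\mathbf D'\Phi_b\Psi_{g+1,b}\Psi_{g+2,b}\Phi_b^*\mathbf D.
\]
Then $\|A_g\|_2\le Cm^{2D}$ and $\|A_g-A_0\|^2=o_P(T)$.
\end{lemma}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
Let $X_t^L=\sum_kG_k^Lf_{t-k}$. Since $f$ is regular, $E\|X_t-X_t^L\|^2\le C\tau(L)$. Let $r_j$ be the transform of $X_t-X_t^L$. Parseval's identity gives the bound on $r_j$.

Define $X_t^c$ like $X_t^L$, but with $f_1,\ldots,f_T$ extended periodically. Its transform is $G^L(\omega_j)\widehat f_j$. The difference $X_t^L-X_t^c$ has bounded second moment and vanishes for $2L<t\le T-2L$. Because $e^{-\ii\omega_jT}=1$, its transform is the value at $\omega_j$ of
\[
e(\omega)=T^{-1/2}\sum_{t=1-2L}^{2L}e^{-\ii\omega t}(X^L-X^c)_{t\bmod T},
\]
with residues taken in $\{1,\ldots,T\}$. Parseval's identity completes (a).

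By Assumption \ref{ass:f} (b) and (F3), $\widehat f_j$, $\widehat X_j$ and $\widehat X_j^L$ are linear forms in $f$ whose coefficients have bounded norm. By (F1) and a union bound they are $\prec1$. So is $e(\omega_j)=\widehat X^L_j-G^L(\omega_j)\widehat f_j$, and (F2) gives (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fluct}]
Dropping indices, $S-\bar S=\Theta\Xi^*+\Xi\Theta^*+(\Xi\Xi^*-E\Xi\Xi^*)$. The array $\Delta^D\xi$ of group $g$ is regular and independent of $f$, and the columns of $\Phi_1,\ldots,\Phi_B$ are orthonormal. The first two terms therefore contribute a linear form whose coefficients have squared norm at most $CN^{-1}\sum_b\|K_b\|^2\|\Theta_b^g\|^2$. The last contributes a centered quadratic form whose matrix has squared norm at most $CN^{-1}\sum_b\|K_b\|^2$. Apply (F1). The second claim follows by taking single entries, large $n$ and a union bound.
\end{proof}

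\begin{proof}[Proof of Lemma \ref{lem:annih}]
\emph{The idiosyncratic covariance.} We have $E\Xi_b^h\Xi_b^{h*}=\Phi_b^*\Sigma_h\Phi_b$, where $\Sigma_h$ is the symmetric Toeplitz matrix with autocovariances $n_h^{-1}\sum_{i\in I_h}\tr R_{ik}$. Its symbol $\sigma$ is bounded. Let $\Sigma_h^L$ be the Toeplitz matrix with symbol $\sigma^L$. Then $\|\Sigma_h-\Sigma_h^L\|^2\le CT\tau(L)$. Also, $\Sigma_h^L$ is the sum of the circulant matrix with eigenvalues $\sigma^L(\omega_j)$ and a matrix $K$ that vanishes outside its first and last $2L$ rows, with $\|K\|_2\le C$. Hence
\begin{equation}\label{eq:Sbar}
\bar S_{hb}=\diag\big(\sigma^L(\omega_j)\big)+\Theta_b^h\Theta_b^{h*}+\Phi_b^*K\Phi_b+\Phi_b^*(\Sigma_h-\Sigma_h^L)\Phi_b.
\end{equation}
As for $e$ above, the rows of $\Phi_b^*K\Phi_b$ are the values at $\omega_j$ of a bounded trigonometric polynomial of degree at most $2L$. Define
\[
\rho_b^2=\vartheta^{2p}+\sum_{h=1}^3\Big(\sum_{j\text{ in band }b}\|r_j^h\|^2+\|\Phi_b^*(\Sigma_h-\Sigma_h^L)\Phi_b\|^2\Big),
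\]
where $r_j^h$ is the remainder in Lemma \ref{lem:rows} for group $h$. Then $E\sum_b\rho_b^2\le Cm^{2p}T\varrho$, so $\sum_b\rho_b^2\prec T\varrho$.

\emph{The eigenvectors.} Call a matrix function $a$ on band $b$ \emph{smooth} if $\sup\|a^{(l)}\|\prec L^l$ for $0\le l\le p$. By Leibniz's rule, products of smooth functions are smooth, and so is $a^{-1}$ if $a$ is smooth and $\sup\|a^{-1}\|\prec1$. Let $U$ be the $m\times(q+1)$ matrix with rows $U_j=(\widehat f_j',1)$. Call a matrix \emph{admissible} if, up to an error of norm $\prec\rho_b$, its rows are $U_ja(\omega_j)$ for a smooth $a$. Sums of admissible matrices are admissible. Admissibility is also preserved by right multiplication with a matrix of norm $\prec1$, and by left multiplication with $\diag(a(\omega_j))$ for a smooth scalar $a$.

By Lemma \ref{lem:rows} and (F2), $\Theta_b^g$ is admissible for every $g$, and $\|\Theta_b^g\|+\|U\|\prec1$. Equation \eqref{eq:Sbar} then shows that
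\[
Y=\bar S_{hb}-\diag\big(\sigma^L(\omega_j)\big)
\]
is admissible. Suppose that $\bar S_{hb}\in\mathcal O$. Let $z$ be one of its $q$ leading eigenvectors, with eigenvalue $\lambda$. Since $\bar S_{hb}$ is positive semidefinite, $\lambda>\sqrt m/2$. For large $m$ this gives $\lambda-\sigma^L\ge1$, so $(\lambda-\sigma^L)^{-1}$ is smooth. The eigenvalue equation reads
\[
z=\diag\big((\lambda-\sigma^L(\omega_j))^{-1}\big)Yz,
\]
and so $z$ is admissible. The constant vector is admissible too. Thus, up to an error $\prec\rho_b$, the rows of $V=V(\bar S_{hb})$ are $V_j=U_jH(\omega_j)$, where $H$ is a smooth $(q+1)\times(q+1)$ matrix function.

\emph{Inversion.} Fix $\eta>0$. In bands with $\rho_b>T^{-\eta}$, we have $\|M(\bar S_{hb})\Theta_b^g\|\le\|\Theta_b^g\|\le T^{2\eta}\rho_b$ with probability tending to one. Consider the other bands. For every $\omega$ in the band, $\|V-UH(\omega)\|\prec\vartheta+T^{-\eta}$. The smallest singular value of $V$ is at least $(2m)^{-1/2}$, because $V$ consists of columns of $Z(\bar S_{hb})$. Since $\|U\|\prec1$ and $H$ is square, it follows that $\sup\|H^{-1}\|\prec1$.

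Let $a$ be the smooth function associated with $\Theta_b^g$. Up to an error $\prec\rho_b$, the rows of $\Theta_b^g$ are $V_j\,(H^{-1}a)(\omega_j)$. Replace the smooth function $H^{-1}a$ by its Taylor polynomial of degree $p-1$ at $\theta_b$. The error is $\prec\vartheta^p\le\rho_b$. The columns of the resulting matrix lie in the span of $V,JV,\ldots,J^{p-1}V$, which $M(\bar S_{hb})$ annihilates. As $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $P(S)$ be the projection on the $q$ leading eigenvectors of $S$. Then
\begin{equation}\label{eq:ZZ}
Z(S)Z(S)^*=\sum_{l=0}^{p-1}J^l\big(P(S)+m^{-1}\mathbf 1\mathbf 1'\big)J^l.
\end{equation}
On $\mathcal O$, this matrix has rank $p(q+1)$ and smallest positive eigenvalue $\mu(S)$, and $M(S)$ is the projection on its kernel. If two parts of the spectrum of a Hermitian matrix lie on opposite sides of a gap $\gamma$, the first two derivatives of their projections have spectral norms $O(\gamma^{-1})$ and $O(\gamma^{-2})$. Applying this to $P$ and then to $M$, the first two derivatives of $M$ on $\mathcal O$ are bounded by a power of $m$. By Weyl's inequality, $\gamma$ is Lipschitz, and so is $\mu$ along any segment on which $\gamma>\sqrt m/2$.

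Write $S=S_{hb}$ and $\bar S=\bar S_{hb}$. Let $\mathcal L_{hb}$ be $\pi(\bar S)$ times the derivative of $M$ at $\bar S$, and zero if $\pi(\bar S)=0$. If $\pi(S)=\pi(\bar S)=0$, there is nothing to prove. Otherwise, one of the two matrices has $\gamma>\sqrt m$ and $\mu>1/m$. By Lemma \ref{lem:fluct}, with probability tending to one, the segment joining them lies in $\mathcal O$ in all such bands. Then $|\pi(S)-\pi(\bar S)|\prec N^{-1/2}$, and Lemma \ref{lem:annih} gives $\|M(S)\Theta_b^g\|\prec\rho_b+N^{-1/2}$. This proves the second bound. The first follows from
\[
\Psi_{hb}\Theta_b^g=\pi(\bar S)M(\bar S)\Theta_b^g+\pi(\bar S)[M(S)-M(\bar S)]\Theta_b^g+[\pi(S)-\pi(\bar S)]M(S)\Theta_b^g
\]
and a Taylor expansion of the middle term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:common}]
Consider the units of group 3; the other groups are treated in the same way. For $h=1,2$, let $\Upsilon_{h,ib}=(\Psi_{hb}-\Lambda_{hb})\Theta_{ib}$, and put $Q=NT(\varrho+N^{-1})$. Lemmas \ref{lem:rows}, \ref{lem:annih} and \ref{lem:lin} give
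\begin{equation}\label{eq:three}
\sum_{i,b}\|\Upsilon_{h,ib}\|^2\prec NT\varrho,\qquad\sum_{i,b}\|\Psi_{hb}\Theta_{ib}\|^2\prec Q,\qquad\sum_i\|\Theta_{ib}\|^2\prec N.
\end{equation}
With the indices $i$ and $b$ omitted on the right,
\[
\widehat\Omega_i-\widetilde\Omega_i=\re\sum_b\kappa_b\Big[\Upsilon_1^*\Upsilon_2+(\Lambda_1\Theta)^*\Psi_2\Theta+\Upsilon_1^*\Lambda_2\Theta+\Xi^*\Psi_1\Psi_2\Theta+(\Psi_1\Theta)^*\Psi_2\Xi\Big].
\]
Recall that $\kappa_b\prec1$. By the Cauchy--Schwarz inequality, the norms of the first term sum over $i$ and $b$ to $\prec NT\varrho$.

For the second term, condition on $f$ and on group 2. Each entry is then of the form $\sum_b\tr[K_{ib}(S_{1b}-\bar S_{1b})]$, with $\|K_{ib}\|\prec\|\Theta_{ib}\|\|\Psi_{2b}\Theta_{ib}\|$. By \eqref{eq:three},
\[
\sum_b\Big\|\sum_iK_{ib}\Big\|^2+\sum_{i,b}\|K_{ib}\|^2\prec NQ.
\]
Lemma \ref{lem:fluct} shows that the conditional second moment of the sum over $i$, and the sum over $i$ of the conditional second moments, are both $\prec Q$. The third term is treated in the same way after conditioning on $f$ and on group 1.

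Given $f$ and groups 1 and 2, the last two terms are linear forms in the idiosyncratic terms of group 3. Their coefficients have total squared norm $\prec Q$, so (F1) gives the same two bounds. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:A}]
The first claim follows from $\kappa_b\le m^{2D}$ and $\|\Psi_{gb}\|_2\le1$. Let $\mathbf C$ be the circulant version of $\Delta^D$. The matrix $\mathbf D-(0,\mathbf C)$ has bounded norm and at most $D$ nonzero rows. Replacing $\mathbf D$ by $(0,\mathbf C)$ thus changes $A_g$ by $O(m^{2D})=o(\sqrt T)$ in Frobenius norm.

After this replacement, and before taking the real part, the nonzero block of $A_g$ is block diagonal in the Fourier basis. Its blocks are $\kappa_bC_b^*\Psi_{g+1,b}\Psi_{g+2,b}C_b$, where $C_b=\diag((1-e^{-\ii\omega_j})^D)$. When $\kappa_b>0$, $\sqrt{\kappa_b}C_b$ differs from a unimodular multiple of $I_m$ by $O(m^2/T)$ in spectral norm. All blocks are therefore bounded in spectral norm. If both weights $\pi$ also equal one, the squared distance of the block from $I_m$ is $O(1)$, because each projection removes only $p(q+1)$ dimensions. By Lemma \ref{lem:q} and the definition of $\kappa_b$, all but $o_P(B)$ bands are of this kind. Fewer than $m$ frequencies belong to no band. The total squared distance is $O(B)+o_P(mB)+O(m)=o_P(T)$.
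\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Lemma \ref{lem:q}]
Fix $g$, and draw $b$ uniformly and independently of the data. It is enough to show that, with probability tending to one, $S_{gb}$ has exactly $q$ eigenvalues above $\sqrt m$ and $\pi(S_{gb})=1$, where $\pi$ is computed with the true $q$. The expected fraction of exceptional bands then tends to zero.

Let $F$ be the $m\times q$ matrix with rows $\widehat f_j'$, and let $U=(F,\mathbf 1)$. Consider the Gram matrix of $m^{-1/2}(U,JU,\ldots,J^{p-1}U)$. Its quadratic form is $m^{-1}\sum_j|\widehat f_j'a(J_{jj})+a_0(J_{jj})|^2$, where $(a,a_0)$ is a vector polynomial of degree less than $p$. By Assumption \ref{ass:f} (a), the expectation of this form is at least $cm^{-1}\sum_{j=1}^m\|(a,a_0)(j/m)\|^2$. The expected Gram matrix therefore has eigenvalues in $[c,C]$ for large $m$. By (F1), its entries have variance $O(1/m)$. Thus the Gram matrix itself has eigenvalues in $[c/2,2C]$ with probability tending to one.

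Draw $\omega$ uniformly from band $b$. We have $\|G^L(\omega)-G^L(\theta_b)\|\le C\vartheta$ and $E\|G(\omega)-G^L(\omega)\|^2\le C\tau(L)$. By Assumption \ref{ass:perv}, the smallest singular value of $G^L(\theta_b)$ is bounded away from zero in probability.

Lemma \ref{lem:rows} gives
\[
E\|\Theta_b^g-FG^L(\theta_b)'\|^2\le Cm\big(\vartheta^2+L/T+\tau(L)\big)\to0,
\]
and Lemma \ref{lem:fluct} gives $\|\Xi_b^g\|_2=O_P(1)$. Hence $\Theta_b^g+\Xi_b^g$ is an $O_P(1)$ perturbation of a matrix of rank $q$ whose nonzero singular values are of exact order $\sqrt m$ in probability. By the inequalities of Weyl and Wedin, $\lambda_q(S_{gb})/m$ is bounded away from zero in probability, $\lambda_{q+1}(S_{gb})=O_P(1)$, and $P(S_{gb})$ differs from the projection on $F$ by $o_P(1)$. By \eqref{eq:ZZ} and the bounds on the Gram matrix, $\mu(S_{gb})$ is also bounded away from zero in probability. Since $m\to\infty$, the claims follow.
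\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:q}, we may use the true $q$. Then $A_g$ is independent of the idiosyncratic terms of group $g$. Stack these terms over $t=1-D,\ldots,T$ in $v_i$ and $\varepsilon_i$. For $i\in I_g$,
\[
\widetilde\Omega_i^{xx}=v_i'A_gv_i,\qquad\widetilde\Omega_i^{xy}-\widetilde\Omega_i^{xx}\beta^0=v_i'A_g\varepsilon_i.
\]
Given $A_g$, the variables $v_i'(A_g-A_0)\varepsilon_i$ have mean zero, because $v$ and $\varepsilon$ are independent. By (F1) and Lemma \ref{lem:A},
\begin{equation}\label{eq:num}
E\Big[\Big\|\sum_{i\in I_g}v_i'(A_g-A_0)\varepsilon_i\Big\|^2+\sum_{i\in I_g}\|v_i'(A_g-A_0)\varepsilon_i\|^2\ \Big|\ A_g\Big]\le CN\|A_g-A_0\|^2=o_P(NT).
\end{equation}
Similarly, $E(\|v_i'(A_g-A_0)v_i\|\mid A_g)\le C\sqrt T\|A_g-A_0\|=o_P(T)$, uniformly in $i$. Since $\varrho+N^{-1}$ is bounded by a negative power of $T$, Lemma \ref{lem:common} now gives
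\begin{align*}
\sum_i\widehat\Omega_i^{xx}&=\sum_{i,t}v_{it}v_{it}'+o_P(NT),\\
\sum_i(\widehat\Omega_i^{xy}-\widehat\Omega_i^{xx}\beta^0)&=\sum_{i,t}v_{it}\varepsilon_{it}+o_P(\sqrt{NT})+O_P(NT^{1+\eta}\varrho).
\end{align*}
By (F1) and Assumption \ref{ass:e}, $(NT)^{-1}\sum_{i,t}v_{it}v_{it}'$ has an inverse of order $O_P(1)$, and $\sum_{i,t}v_{it}\varepsilon_{it}=O_P(\sqrt{NT})$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
The vectors $s_i=\sum_{t=1}^Tv_{it}\varepsilon_{it}$ are independent and centered, and $E\|s_i\|^4\le CT^2$ by (F1). Lyapunov's theorem applies to their sum, and $(NT)^{-1}\sum_i(s_is_i'-Es_is_i')\to_P0$. It remains to show that $\sum_i\|\widehat s_i-s_i\|^2=o_P(NT)$. With $\beta^0$ in place of $\widehat\beta$, this follows from \eqref{eq:num}, Lemma \ref{lem:common} and \eqref{eq:cond}. Lemmas \ref{lem:common} and \ref{lem:A} also give $\sum_i\|\widehat\Omega_i^{xx}\|^2\prec NT^2$. The use of $\widehat\beta$ therefore adds a term $\prec T$, which is $o_P(NT)$.
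\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sob}]
Let $a=\delta/(8s)$ and $L=\lceil T^{1-a}\rceil$. Since $\sqrt{NT}\le T^{2s-\delta/2}$, we have $\sqrt{NT}\tau(L)\le CT^{-\delta/4}$. For $p\ge s/a$, we have $\sqrt{NT}(L/T)^{2p}\le CT^{-\delta/2}$. Finally, $\sqrt{NT}N^{-2}\le T^{-3\delta/2}$.
\end{proof}

The lower bounds use the usual testing argument. Suppose that two priors fix the slope at different values, that each gives the class probability at least $0.9$, and that the resulting laws of the data are within $0.2$ in total variation. Then any estimator errs by at least half the difference in slopes, with probability at least $0.3$, at some point of the class.

We also use the following \emph{flat} shocks. The coordinates of each shock on $t=1,\ldots,T$ in the real orthonormal Fourier basis are independent random signs. The shock is extended periodically to $-T<t\le2T$ and is zero elsewhere. Independent flat shocks satisfy Assumption \ref{ass:f} (a), and their Fourier transforms have modulus one at every $\omega_j$.

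\begin{proof}[Proof of Theorem \ref{thm:thr}]
Start from static filters under which each unit loads on one shock with loading $(1,1)'$, the shocks being assigned in rotation within each group. These filters are pervasive. Keep them fixed and compare $\beta^0=0$ with $\beta^0=c(NT)^{-1/2}$. The Kullback--Leibler divergence is $O(c^2)$, which gives the lower bound $(NT)^{-1/2}$.

For the other claims, compare two hypotheses. Under the first, $\Cov(\xi_{it})=I_2$, so $\beta^0=0$, and we add $(1,1)'\sum_{k=1}^Lg_{ik}f_{1,t-k}$ to $\chi_{it}$. The $g_{ik}$ are independent $N(0,a/L)$. Under the second, the filters are static and $\Cov(\xi_{it})=I_2+a(1,1)'(1,1)$. This corresponds to $\beta^0=a/(1+a)$, $\sigma_v^2=1+a$ and $\sigma_\varepsilon^2=1+a/(1+a)$.

The added filters contribute $O(aL^{2s})$ to \eqref{eq:sob} in expectation. By (F2) on a grid of $8L$ points and the bound for Gaussian maxima, $E\sup_\omega|\sum_kg_{ik}e^{-\ii k\omega}|^2\le Ca\log(2L)$. If $L\to\infty$ and $aL^{2s}$ is at most a small constant, the first prior therefore gives $\mathcal P^+(s,q)$ probability at least $0.9$ for large $T$.

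Given the shocks, the added scalar series are independent across units, with law $N(0,a\Gamma)$, where $\Gamma_{tt'}=L^{-1}\sum_{k=1}^Lf_{1,t-k}f_{1,t'-k}$.

For (a), take flat shocks, $L=T$ and $a=cT^{-2s}$. Then $\Gamma$ is circulant with all eigenvalues equal to one, so $\Gamma=I_T$. The data and the shocks have exactly the same joint law under the two hypotheses.

For (b), take Gaussian white noise shocks, $L=RT$ and $a=c\sqrt{R/(NT)}$. Because $T^{2s}/\sqrt{NT}\to0$, we can let the integer $R$ diverge so slowly that $aL^{2s}\to0$. We have $E\|\Gamma-I_T\|^2\le2T^2/L$. The Kullback--Leibler divergence between the joint laws is thus at most $CNa^2T^2/L=Cc^2$. Since $a\sqrt{NT}\to\infty$, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak} (a)]
The term $T^{-2s}$ follows from Theorem \ref{thm:thr}. In this proof, let
\[
B=\big\lceil(NT)^{1/(4s+\nu/(\nu+1))}\big\rceil,\qquad a=cB^{-2s}.
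\]
We show that $a$ is a lower bound. If $B>T$, this is already known, so assume that $B\le T$. We use moment matching in the manner of \citet{LNS}.

\emph{The priors.} The map from $z\in(0,\infty)^\nu$ to its first $\nu$ power sums has a nonsingular Jacobian at points with distinct coordinates. By the inverse function theorem and rescaling, there are $z^0,z^1\in(0,\infty)^\nu$ with
\begin{equation}\label{eq:match}
\sum_lz_l^1=1+\sum_lz_l^0,\qquad\sum_l(z_l^1)^n=\sum_l(z_l^0)^n\quad(2\le n\le\nu).
\end{equation}
Let $h$ be even and infinitely differentiable, with compact support in $(-1,1)$ and $\sum_{b\in\mathbb Z}h^2(x-b)=1$. For $b=0,\ldots,B$ and $|\omega|\le\pi$, let $h_b(\omega)=h(B|\omega|/\pi-b)$. These functions are smooth on the circle and their squares sum to one. Those whose indices have the same parity have disjoint supports.

Take flat shocks, and reserve $\nu$ of them for odd $b$ and another $\nu$ for even $b$. Under hypothesis $\alpha\in\{0,1\}$, $(y_{it}-x_{it})/\sqrt2$ is $N(0,2)$ noise. Independently of it, $w_{it}^+=(y_{it}+x_{it})/\sqrt2$ is the sum of $N(0,2+(1-\alpha)a)$ noise and a common component. The filter on the $l$-th shock of a given parity has lags in $(-T/2,T/2]$, and its values at the Fourier frequencies are
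\[
\sqrt{az_l^\alpha}\sum_{b\text{ of that parity}}g_{ilb}\,h_b(\omega_j),
\]
with independent standard normal $g_{ilb}$. The slope is $a/(4+a)$ for $\alpha=0$ and zero for $\alpha=1$.

Let $g_k$ be the coefficients of one such filter, and let $n\ge s$ be an integer. Parseval's identity for the filter and for its $n$-th difference in $j$ gives $E\sum_kg_k^2\le Ca$ and $E\sum_kk^{2n}g_k^2\le CaB^{2n}$. Since $(1+|k|)^{2s}\le CB^{2s}(1+|k/B|^{2n})$, the left side of \eqref{eq:sob} has expectation $O(aB^{2s})=O(c)$. For small $c$, both priors give $\mathcal P(s,q)$ probability at least $0.9$.

\emph{Reduction to one band.} Work in the real Fourier basis. Let $H_b$ be the diagonal matrix with entries $h_b(\omega_j)$. It has at most $m_0=\lceil CT/B\rceil$ nonzero entries. Let $\zeta_1,\ldots,\zeta_\nu$ be the sign vectors of the shocks with the parity of $b$. Let $\Theta_b$ be the matrix whose $i$-th column is
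\[
\sum_l\sqrt{az_l^\alpha}\,g_{ilb}H_b\zeta_l+\sqrt{(1-\alpha)a}\,H_bn_{ib},
\]
where the $n_{ib}$ are independent standard normal vectors. Because $\sum_bH_b^2=I_T$, the panel $w^+$ has the law of a sum of two independent panels. Each consists of standard normal noise plus the $\Theta_b$ of one parity. Revealing both panels can only increase the distance between the hypotheses. Apart from coordinates that contain only noise, the revealed data form $B+1$ independent blocks, each equal to $\Theta_b$ plus standard normal noise.

Fix $b$. Given the signs, the columns of $\Theta_b$ are independent $N(0,\Gamma)$, with
\[
\Gamma=aH_b\Big(\sum_lz_l^\alpha\zeta_l\zeta_l'+(1-\alpha)I\Big)H_b.
\]
By \eqref{eq:match}, $E\Gamma$ does not depend on $\alpha$. For $n\ge2$, the $n$-th cumulants of $\Gamma$ are $a^n\sum_l(z_l^\alpha)^n$ times those of $H_b\zeta_1\zeta_1'H_b$. Thus the moments of $\Gamma$ agree under the two hypotheses up to order $\nu$, and those of $\Theta_b$ agree up to order $2\nu+1$.

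\emph{The distance in one band.} Let $\ell_\alpha$ be the density of the block relative to standard normal noise, and let $\ell_\alpha^{(n)}$ be its Hermite component of degree $n$. This component is determined by the $n$-th moments of $\Theta_b$, and
\[
\|\ell_\alpha^{(n)}\|_{L^2}^2=E\langle\Theta_b,\widetilde\Theta_b\rangle^n/n!,
\]
where a tilde denotes an independent copy (see \citealp{KWB}). We have
\[
\tr(\Gamma\widetilde\Gamma)\le Ca^2\Big(m_0+\sum_{l,l'}(\zeta_l'H_b^2\widetilde\zeta_{l'})^2\Big)\le Ca^2m_0^2.
\]
Put $u=C_1a\sqrt{Nm_0}$. Since $m_0=O(N)$, a large $C_1$ ensures that $u^{-2}\tr(\Gamma\widetilde\Gamma)\le1/2$. The eigenvalues of $\Gamma\widetilde\Gamma$ are nonnegative, so
\[
Ee^{\langle\Theta_b,\widetilde\Theta_b\rangle/u}=E\det(I-u^{-2}\Gamma\widetilde\Gamma)^{-N/2}\le Ee^{Nu^{-2}\tr(\Gamma\widetilde\Gamma)}\le2.
\]
The last inequality holds for large $C_1$ by H\"older's inequality, because each $\zeta_l'H_b^2\widetilde\zeta_{l'}$ is sub-Gaussian with variance proxy $m_0$. It follows that $\|\ell_\alpha^{(n)}\|_{L^2}^2\le2u^n$. The odd components vanish.

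For small $u$, moment matching gives $\|\ell_0-\ell_1\|_{L^2}^2\le Cu^{2\nu+2}$. Gaussian hypercontractivity states that $\|\ell_0^{(n)}\|_{L^r}\le(r-1)^{n/2}\|\ell_0^{(n)}\|_{L^2}$ for $r\ge2$ \citep[Chapter 5]{Janson}. With $r=2\nu+2$, it gives $\|\ell_0-1\|_{L^r}\le Cu$. Under the noise law, therefore, $P(\ell_0<1/2)\le Cu^{2\nu+2}$, and
\[
E(\sqrt{\ell_0}-\sqrt{\ell_1})^2\le2\|\ell_0-\ell_1\|_{L^2}^2+\|\ell_0-\ell_1\|_{L^2}P(\ell_0<1/2)^{1/2}\le Cu^{2\nu+2}.
\]
By the choice of $B$, $u\le CcB^{-1/(2\nu+2)}$. The squared Hellinger distances of the $B+1$ blocks thus sum to at most $Cc^{2\nu+2}$. A small $c$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak} (b)]
The slope is a smooth function of the idiosyncratic variances of the scalar panels $x$, $y$ and $x+y$. It suffices to estimate one such variance, $\sigma^2$, at the stated rate.

Fix a small $a>0$ and an integer $p\ge(1+2s)/(2a)$. Put $R=p(q+1)$ and
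\[
L=\big\lfloor\min\{(NT)^{1/(4s+1)},T^{1-a}\}\big\rfloor,\qquad m=\max\{3R,\lfloor T^{1-a}/L\rfloor\}.
\]
Then $\vartheta=mL/T=O(T^{-a})$, and $m\le N$ for large $T$. Use the bands that lie inside $(0,\pi)$, and let $W_b$ be the $m\times N$ matrix of Fourier transforms of the panel. Let $\widehat\sigma_b^2$ be the mean of the eigenvalues of $W_bW_b^*/N$ after the $R$ largest and the $R$ smallest have been removed. The estimator $\widehat\sigma^2$ is the average of $\widehat\sigma_b^2$ over bands.

Apply Lemma \ref{lem:rows} (a) to all units together, and replace $G^L$ and $e$ in each band by their Taylor polynomials of degree $p-1$. By the Cauchy--Schwarz inequality and (F2), $\sup\|G^L\|^2+E\sup\|e\|^2\le CL$. We obtain
\[
W_b=W_b^0+Y_b,\qquad Y_b=K_b+\sigma Z_b.
\]
Here $W_b^0$ has rank at most $R$, and $Z_b$ has independent standard complex normal entries and is independent of $K_b$. The average of $E\|K_b\|^2/(Nm)$ over bands is at most $C(L^{-2s}+L\vartheta^{2p})\le CL^{-2s}$.

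Let $s_j$ denote the $j$-th largest singular value. Weyl's inequalities give $s_{j+R}(Y_b)\le s_j(W_b)\le s_{j-R}(Y_b)$ for $R<j\le m-R$. With $Q_b=Y_bY_b^*/N-\sigma^2I_m$, this implies
\[
(m-2R)|\widehat\sigma_b^2-\sigma^2|\le|\tr Q_b|+2R\|Q_b\|_2.
\]
The absolute trace and the spectral norm of $Z_bZ_b^*/N-I_m$ both have expectation $O(\sqrt{m/N})$. The absolute trace and the Frobenius norm of $K_bZ_b^*$ both have expectation at most $\sqrt m\,E\|K_b\|\le m+E\|K_b\|^2$. Averaging over bands,
\[
E|\widehat\sigma^2-\sigma^2|\le C\big[(Nm)^{-1/2}+L^{-2s}\big]\le C\big[T^{a/2}(NT)^{-2s/(4s+1)}+T^{-2s(1-a)}\big].
\]
Choosing $a$ small enough proves the claim.
\end{proof}

\end{document}
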